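# CERTIFICATION WITHOUT IDENTIFICATION: FIXED, RANDOMIZED, AND ADAPTIVE ENVIRONMENTS FOR HYPERGRAPH COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the cost of certifying a coarse hypergraph view comes from the way environments are chosen? Recent work studies quadratic mechanisms on $d$ hidden orientations, observed through Gaussian value–gradient releases. Over equally weighted simplex designs with $m$ unspanned directions, it finds an optimal certification tolerance of order $d^2+dm^3$ in noise units. We remove the restriction on the design and track the error probability $e^{-L}$. Over all fixed designs, the optimal tolerance has order $(d^2+m^5)\sqrt L+(d+m^4)L$. At constant confidence, the threshold for efficient certification therefore moves from $m\asymp d^{1/3}$ to $m\asymp d^{2/5}$. Randomization removes the threshold: one random environment certifies tolerance of order $d^{3/2}$, and no adaptive design improves this order. At high confidence, the optimal randomized rate is $d^{3/2}L^{3/4}+dL$. Adaptive designs attain $d^{3/2}L^{1/2}$ for $L\le d/\log^4d$, which is again optimal. For larger $L$ we determine the adaptive rate within a factor $\log^2d$.

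## 1 INTRODUCTION

Must a learner be able to recover higher-order effects before it can certify that they are negligible? *The Higher-Order Identifiability Paradox* (Anonymous, 2027) compares these two tasks under one acquisition budget. In its model, $d-\Theta(\sqrt d)$ environments suffice for rate-optimal learning. Its main result, Theorem 6.2, shows that certifying as efficiently as a full-span design takes $d-O(d^{1/3})$ environments.

That theorem holds at constant error probabilities and optimizes over a specific class: the environment means form a centered regular simplex and share the budget equally. It leaves open which parts of the answer belong to the statistical problem and which belong to the design class. We keep the mechanism, channel, budget, and safety requirement, and optimize over all designs. This yields three results.

- **The threshold for fixed designs is $d^{2/5}$.** Reallocating the budget over a simplex improves the earlier rate by up to $d^{1/5}$ and preserves optimal learning. A matching lower bound covers every placement and allocation.
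- **Randomized certification does not require identification.** One random environment beats every fixed design by a factor of order $\sqrt d$. We determine the randomized rate at every confidence level.
- **Adaptivity helps at high confidence.** It gives no gain in order at constant error probability. At error probability $e^{-L}$, a noisy power iteration replaces $L^{3/4}$ by $L^{1/2}$.

Table 1: Optimal tolerance in units of $\sigma^2/(N\alpha^2)$, up to constants.

| Design class | Constant error | Error $e^{-L}$ |
|---|---|---|
| Equally weighted simplex (Anonymous, 2027) | $d^2+dm^3$ | not determined there |
| All fixed designs | $d^2+m^5$ | $(d^2+m^5)\sqrt L+(d+m^4)L$ |
| Randomized designs | $d^{3/2}$ | $d^{3/2}L^{3/4}+dL$ |
| Adaptive designs | $d^{3/2}$ | $d^{3/2}L^{1/2}$ for $L\le d/\log^4d$ |

## 2 RELATED WORK

**Certification of hypergraph order.** The model and the certification problem are due to Anonymous (2027). We also use that paper's zero-diagonal completion viewpoint and a member of its family of weighted frames, whose unweighted form it credits to Casazza et al. (2016). Quadratic tests and sign-mixture lower bounds are classical (Ingster & Suslina, 2003). For fixed designs, our additions are the unequal allocation and a lower bound that survives every allocation.

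**Randomized measurements.** Random probing of matrices goes back at least to Hutchinson (1989). Arias-Castro (2012) shows that a few repeated random measurements detect a vector more cheaply than it can be estimated, and that adaptivity helps little. We use his averaging argument for the term $dL$.

The closest analogue of our constant-confidence rates is single-copy quantum state certification. Its dimension dependence is $d^2$ for fixed measurements (Liu & Acharya, 2024), and $d^{3/2}$ for randomized (Bubeck et al., 2020) and adaptive measurements (Chen et al., 2022). That experiment differs from ours, but we borrow two strategies. Like Liu and Acharya, we perturb along the least informative directions of a fixed design. Like Chen et al., we handle adaptivity with a Gaussian prior and a matrix martingale.

**Matrix–vector algorithms.** Treating the head and tail of a spectrum separately is the idea behind Hutch++ (Meyer et al., 2021). For noiseless trace estimation, Jiang et al. (2021) match its confidence dependence without adaptivity. Our responses are noisy, and our cost is total precision rather than the number of products. Under this cost, the adaptive and nonadaptive confidence exponents differ. Power iteration with noise was analyzed by Hardt & Price (2014); we use its instability as a test.

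## 3 SETTING AND OBSERVATION MODEL

**Mechanism.** Let $d\ge10$, and let $\mathbb S_0$ be the space of symmetric $d\times d$ matrices with zero diagonal. For $b\in\mathbb R^d$ and $Q\in\mathbb S_0$, put

$$f(x)=\tfrac12+b^\top x+\tfrac12x^\top Qx,\qquad V=\|b\|^2+\tfrac12\|Q\|_F^2\le R^2 .$$

In the hypergraph interpretation, $f(X)$ is the outcome probability given hidden orientations $X\in\{\pm1\}^d$. For uniform $X$, the energy $V$ is the Brier risk lost by a view that hides $X$. This interpretation needs $R$ small, but our proofs hold for every $R>0$.

**Releases.** An environment has a mean $x_e$ with $\|x_e\|\le\alpha\le1/2$ and an allocation $n_e>0$. It releases

$$\big(f(x_e),\nabla f(x_e)\big)+\sigma n_e^{-1/2}\zeta_e,\qquad \zeta_e\overset{\rm iid}{\sim}N(0,I_{d+1}).$$

A design makes at most $E$ releases and always satisfies $\sum_en_e\le N$. The noise unit is

$$\kappa=\frac{\sigma^2}{N\alpha^2}.$$

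Allocations are real numbers. If $N\ge2E$, requiring integers changes only constants: design for budget $N/2$ and round up.

**Design classes.** A *fixed* design is a deterministic list of pairs $(x_e,n_e)$. A *randomized* design draws the whole list before seeing any release. An *adaptive* design may also use earlier releases to choose each pair. The mechanism does not depend on the learner's random seed, and all probabilities include that seed.

**Certificates.** Fix $0<\delta\le1/4$ and put $L=\log(1/\delta)$. A design and a decision rule *certify tolerance $\varepsilon$* if

$$\sup_{\varepsilon\le V\le R^2}\Pr\nolimits_{b,Q}(\text{accept})\le\delta,\qquad \Pr\nolimits_{0,0}(\text{accept})\ge1-\delta. \tag{1}$$

Let $\varepsilon_{\rm fix}(E)\ge\varepsilon_{\rm rand}(E)\ge\varepsilon_{\rm ad}(E)$ be the infima of the certifiable $\varepsilon\in(0,R^2]$ in the three classes, with value $R^2$ if there is none. Two unequal constant error levels are covered by applying our results to their minimum and maximum.

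**The earlier rate.** Let $m_d$ be the largest integer $m$ with $m(m+1)/2\le d$. Take $E=d+1-m$ with $0\le m\le m_d$. At constant error levels, Anonymous (2027, Theorem 6.2) obtains the rate $\kappa(d-m)\sqrt{d^2+m^6}\asymp\kappa(d^2+dm^3)$ over equally weighted centered regular simplices, provided this is small relative to $R^2$. Theorem 6.1 of that paper shows that the minimax squared $L_2$ risk for learning $f$ with a fixed design has order $R^2\wedge\kappa d^3$.

Throughout, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ are universal unless subscripted. For matrices, $\|\cdot\|$ is the operator norm.

## 4 UNEQUAL ALLOCATION MOVES THE THRESHOLD

**Theorem 4.1 (Optimal certification over all fixed designs).** *For $0\le m\le m_d$ and $E=d+1-m$,*

$$\varepsilon_{\rm fix}(E)\asymp R^2\wedge\kappa\Big[(d^2+m^5)\sqrt L+(d+m^4)L\Big].$$

*For $E>d+1$ the formula holds with $m=0$. The upper bound is attained by a centered regular simplex with at most two allocation levels. Under the same design, least squares learns $f$ with risk $O(\kappa d^3)$.*

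At constant confidence, the full-span rate $\kappa d^2$ is thus available exactly when $m=O(d^{2/5})$. At $m\asymp d^{2/5}$, equal allocation gives only $\kappa d^{11/5}$.

**Where the exponent comes from.** The unobserved $m\times m$ block of $Q$ is recovered from about $m^2$ zero-diagonal constraints, and these can involve only about $m^2$ coordinates. Spending half the budget there reduces the relevant noise variance from $\kappa d$ to $\kappa m^2$. This turns $dm^3$ into $m^5$. Conversely, no design can give much more than a $1/m^2$ share of its variance to each of $m^2$ coordinates. Appendix B proves both statements.

## 5 RANDOMIZATION REMOVES THE THRESHOLD

**Theorem 5.1 (One random environment is rate-optimal).** *For every $E\ge1$,*

$$\varepsilon_{\rm rand}(E)\asymp_\delta\varepsilon_{\rm ad}(E)\asymp_\delta R^2\wedge\kappa d^{3/2}.$$

Learning and certification can therefore be served together. Give half the budget to the design of Theorem 4.1 with $m=m_d$, and half to one random environment. These $d+2-m_d$ environments have learning risk $O(\kappa d^3)$ and certify tolerance $O_\delta(\kappa d^{3/2})$. The best fixed design of that size has rate $\kappa d^{5/2}$, which is larger by a factor $d$.

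A single direction can be unlucky, so the constant in Theorem 5.1 deteriorates as $\delta\to0$. The next theorem gives the optimal dependence on $\delta$.

**Theorem 5.2 (Randomized certification at every confidence level).** *For $E\ge CL$,*

$$\varepsilon_{\rm rand}(E)\asymp R^2\wedge\kappa\big(d^{3/2}L^{3/4}+dL\big).$$

*The lower bound holds for every $E$.*

**Why the exponent is $3/4$.** Suppose $Q$ has $r$ comparable nonzero singular values. Then $k$ random directions nearly miss its range with probability $e^{-\Theta(rk)}$, so safety requires $k\gtrsim L/r$. The responses contain $\min(r,k)$ signal directions, and detecting them costs about $d\sqrt{dL\min(r,k)}$. The worst case is $r\asymp k\asymp\sqrt L$. The proofs in Appendix C cover arbitrary spectra and arbitrary allocations.

## 6 ADAPTIVITY LOWERS THE PRICE OF CONFIDENCE

**Theorem 6.1 (Adaptive certification).** *For every $E$,*

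$$\varepsilon_{\rm ad}(E)\gtrsim R^2\wedge\kappa\big(d^{3/2}L^{1/2}+dL\big).$$

*For $E\ge CL\log d$,*

$$\varepsilon_{\rm ad}(E)\lesssim R^2\wedge\kappa\big(d^{3/2}L^{1/2}+dL\log^2d\big).$$

The bounds match when $L\le d/\log^4d$. In that range, the adaptive rate is smaller than the randomized rate by a factor of order $L^{1/4}$.

We describe the procedure through *probes*. A probe $v\in\mathbb R^d$ returns $Qv+z$ with fresh noise $z\sim N(0,I_d)$, and costs $\|v\|^2$. Two opposite environments implement one probe (Lemma A.2).

**Algorithm 1** (testing $Q=0$ against $\|Q\|_F\ge1$). Here $C_1$ and $C_2$ are large constants.

1. Put $h=\lceil C_1L\rceil$. The scales are the powers of two $r$ with $1\le r\le h\wedge d$. Let $J$ be their number.
2. For each scale, set $\eta_r=3\sqrt{2Jr}$, $T_r=\lceil C_1(L/r+\log d)\rceil$, and $D_r=d(T_r+1)$. Draw $y_0\sim N(0,I_d)$. For $j=0,\dots,T_r$, stop and reject if $\sum_{i\le j}\|y_i\|^2>5D_r$. Otherwise, if $j<T_r$, let $y_{j+1}$ be the response to $\eta_ry_j$.
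3. Probe $\eta\xi$, where $\xi$ is uniform on $\{\pm1\}^d$ and $\eta^2=C_2(\sqrt{dL}+L)$. Accept if the response passes the energy test of Lemma A.1.

Large eigenvalues make a recursion in step 2 explode. If no scale has large eigenvalues, the spectrum is flat enough for the single probe in step 3. Appendix D gives the proof.

## 7 CONCLUSION

In this model, certification needs more environments than learning only when the design is deterministic, and the optimal threshold is then $d^{2/5}$. With a random design, one environment is rate-optimal at constant confidence. At high confidence, the three design classes have three different rates.

One gap remains in these rates. For $d/\log^4d<L<d^2$, our adaptive bounds may differ by up to $\log^2d$; for $L\ge d^2$, Theorem 5.2 closes the gap. Like the theorem they improve, all our results concern the Gaussian release channel rather than raw labelled records.

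## REFERENCES

Anonymous. The higher-order identifiability paradox: Learning and certifying hypergraph order. Submission to ICLR 2027.

E. Arias-Castro. Detecting a vector based on linear measurements. *Electronic Journal of Statistics*, 2012. arXiv:1112.6235.

S. Bubeck, S. Chen, and J. Li. Entanglement is necessary for optimal quantum property testing. *FOCS*, 2020. arXiv:2004.07869.

P. G. Casazza, E. Pinkham, and B. Tuomanen. Riesz outer product Hilbert space frames: Quantitative bounds, topological properties, and full geometric characterization. *Journal of Mathematical Analysis and Applications*, 2016.

S. Chen, B. Huang, J. Li, and A. Liu. Tight bounds for quantum state certification with incoherent measurements. *FOCS*, 2022. arXiv:2204.07155.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

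N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1989.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Jiang, H. Pham, D. P. Woodruff, and Q. Zhang. Optimal sketching for trace estimation. *NeurIPS*, 2021. arXiv:2111.00664.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

Y. Liu and J. Acharya. The role of shared randomness in quantum state certification with unentangled measurements. arXiv:2401.09650, 2024.

R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021. arXiv:2010.09649.

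M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

# APPENDIX

## A NOTATION AND COMMON TOOLS

Put $p=\binom d2$. The matrices $F_{ij}=(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)/\sqrt2$, $i<j$, form an orthonormal basis of $\mathbb S_0$, and

$$\sum_{i<j}\|F_{ij}v\|^2=\tfrac{d-1}2\|v\|^2. \tag{2}$$

The eigenvalues of $Q^2$ are $\mu_1\ge\mu_2\ge\cdots$, with $\mu_i=0$ for $i>d$. We write $P_0$ and $\mathbb E_0$ for the null law and expectation.

### A.1 Cited inequalities

**(T1)** If $Z\sim N(0,\Sigma)$ and $u>0$, each of the events

$$\|Z\|^2-\operatorname{tr}\Sigma>2\|\Sigma\|_F\sqrt u+2\|\Sigma\|u,\qquad \|Z\|^2-\operatorname{tr}\Sigma<-2\|\Sigma\|_F\sqrt u$$

has probability at most $e^{-u}$ (Laurent & Massart, 2000, Lemma 1).

**(T2)** If $A\succeq0$ is nonzero and $\Xi$ is a $d\times k$ matrix of independent uniform signs, then

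$$\Pr\big\{\operatorname{tr}(\Xi^\top A\Xi)<\tfrac k2\operatorname{tr}A\big\}\le2\exp(-ck\operatorname{tr}A/\|A\|).$$

This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013) for $I_k\otimes A$, combined with $\|A\|_F^2\le\|A\|\operatorname{tr}A$.

**(T3)** Let $G$ be an $n\times r$ standard Gaussian matrix. For a fixed matrix $M$, $\mathbb E\|MG\|\le\|M\|_F+\sqrt r\|M\|$. A function of $G$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ (Halko et al., 2011, Section 10). If $n\ge r$, each of the events $s_{\max}(G)>\sqrt n+\sqrt r+u$ and $s_{\min}(G)<\sqrt n-\sqrt r-u$ has probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001).

### A.2 The energy test and the probe model

**Lemma A.1 (Energy test).** *Let $X\sim N(\vartheta,\Sigma)$. With probability at least $1-2e^{-u}$,*

$$\|X\|^2\ge\operatorname{tr}\Sigma+\tfrac12\|\vartheta\|^2-2\|\Sigma\|_F\sqrt u-4\|\Sigma\|u. \tag{3}$$

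*Consequently, thresholding $\|X\|^2$ distinguishes $\vartheta=0$ from $\|\vartheta\|^2\ge C(\|\Sigma\|_F\sqrt L+\|\Sigma\|L)$ with both errors at most $\delta/8$.*

*Proof.* Write $X=\vartheta+Z$. With probability at least $1-e^{-u}$,

$$2\langle\vartheta,Z\rangle\ge-2\|\vartheta\|\sqrt{2\|\Sigma\|u}\ge-\tfrac12\|\vartheta\|^2-4\|\Sigma\|u.$$

The lower tail in (T1) now gives (3). For the test, take $u=3L$, use the upper threshold in (T1), and note that $2\delta^3\le\delta/8$. □

The cost of a probe procedure is a bound on $\sum_j\|v_j\|^2$ that holds on every sample path.

**Lemma A.2 (Environments and probes).**

*(a) When $b=0$, every design can be simulated by a probe procedure of cost $2/\kappa$. The probes are nonadaptive if the design is.*

*(b) Suppose a procedure with at most $k$ probes and cost $B$ accepts $Q=0$ with probability at least $1-\delta/2$, and accepts each $Q$ with $\|Q\|_F\ge1$ with probability at most $\delta$. Then a design of the same class with $2k+1$ environments certifies tolerance $C\kappa(B+\sqrt{dL}+L)$.*

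*Proof.* (a) For the environment $(x,n)$, probe $\sqrt n\,x/\sigma$ twice. Rescaling gives independent $g,g'\sim N(Qx,\sigma^2I/n)$. Report $g$ as the gradient. As the value, report $\frac12+\frac12x^\top g'$ plus independent centered Gaussian noise of variance $(1-\|x\|^2/4)\sigma^2/n$. The total cost is at most $2N\alpha^2/\sigma^2$.

(b) To implement $v\ne0$, use the means $\pm\alpha v/\|v\|$, each with allocation $\sigma^2\|v\|^2/(2\alpha^2)$. The difference of the two gradient releases, multiplied by $\|v\|/(2\alpha)$, has law $N(Qv,I)$.

Run the procedure on $Q/\sqrt\varepsilon$ by dividing its probes by $\sqrt\varepsilon$. This uses budget at most $N\kappa B/\varepsilon\le N/2$. Spend $N/2$ at $x=0$, where the gradient release is $b$ plus isotropic noise of variance $2\sigma^2/N\le\kappa$, and apply Lemma A.1. Accept if both tests accept. Since $V\ge\varepsilon$ forces $\|b\|^2\ge\varepsilon/2$ or $\|Q\|_F^2\ge\varepsilon$, (1) follows. □

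## B PROOFS FOR FIXED DESIGNS

A fixed design is a Gaussian linear model with information form

$$\mathcal I(b,Q)=\sigma^{-2}\sum_en_e\Big[\|b+Qx_e\|^2+\big(b^\top x_e+\tfrac12x_e^\top Qx_e\big)^2\Big].$$

We give the parameter space the Euclidean norm $\sqrt V$ and put $t=m(m+1)/2\le d$.

### B.1 Lower bound in Theorem 4.1

**Lemma B.1 (Weakly observed subspaces).** *Suppose $\mathcal I\le\gamma V$ on a subspace of dimension $n\ge1$. Then every certifiable $\varepsilon\le R^2$ satisfies $\gamma\varepsilon\ge\max\{\sqrt{nL},L/2\}$.*

*Proof.* Choose an orthonormal basis of the subspace that diagonalizes $\mathcal I$, with eigenvalues $\gamma_i\le\gamma$. Give the basis vectors independent uniform coefficients $\pm\sqrt{\varepsilon/n}$. Every draw has $V=\varepsilon$. The mixture likelihood ratio $\bar\ell$ satisfies

$$\log\mathbb E_0\bar\ell^{\,2}=\sum_i\log\cosh(\gamma_i\varepsilon/n)\le\min\{\gamma^2\varepsilon^2/(2n),\ \gamma\varepsilon\}.$$

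Cauchy–Schwarz on the rejection event gives $(1-\delta)^2\le\delta\,\mathbb E_0\bar\ell^{\,2}$. Since $(1-\delta)^2\ge\sqrt\delta$, we get $\log\mathbb E_0\bar\ell^{\,2}\ge L/2$. □

**The terms in $d$.** We have $\mathcal I(0,Q)\le2\sigma^{-2}\sum_en_e\|Qx_e\|^2$. By (2), this form has trace at most $(d-1)/\kappa$ in the Frobenius inner product. At least $p/2$ of its eigenvalues are therefore at most $4/(\kappa d)$. Lemma B.1 with $\gamma=8/(\kappa d)$ gives

$$\varepsilon\gtrsim\kappa(d^2\sqrt L+dL)$$

for any number of environments. This also covers the terms in $m$ when $t<128$.

**The terms in $m$.** Assume $t\ge128$. Increasing allocations only increases $\mathcal I$, so assume $\sum_en_e=N$. Define

$$\bar x=\sum_e\frac{n_e}Nx_e,\qquad z_e=x_e-\bar x,\qquad S=\frac1{\alpha^2}\sum_e\frac{n_e}Nz_ez_e^\top .$$

Then $\operatorname{tr}S\le1$ and $\operatorname{rank}S\le E-1=d-m$.

Suppose $b=-Q\bar x$ and $\bar x^\top Q\bar x=0$. The gradient signal is then $Qz_e$. The value signal is $\frac12z_e^\top Qz_e$, of magnitude at most $\alpha\|Qz_e\|$. Hence

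$$\mathcal I(-Q\bar x,Q)\le2\kappa^{-1}\operatorname{tr}(QSQ). \tag{4}$$

Let $U\in\mathbb R^{d\times m}$ have orthonormal columns in $\ker S$ and rows $u_i^\top$. For a symmetric $m\times m$ matrix $M$, set

$$h_i(M)=u_i^\top Mu_i,\qquad Q(M)=UMU^\top-\operatorname{Diag}h(M)\in\mathbb S_0 .$$

Using $SU=0$ for the second identity,

$$\|Q(M)\|_F^2=\|M\|_F^2-\|h(M)\|^2,\qquad \operatorname{tr}\big(Q(M)SQ(M)\big)=\sum_iS_{ii}h_i(M)^2. \tag{5}$$

Call $i$ *heavy* if $S_{ii}>8/t$ or $\|u_i\|^2>8m/t$. Since $\sum_iS_{ii}\le1$ and $\sum_i\|u_i\|^2=m$, at most $t/4$ indices are heavy. Let $q(M)$ be the sum of $h_i(M)^2$ over the other indices. This quadratic form has trace

$$\sum_{i\text{ not heavy}}\|u_i\|^4\le8m^2/t\le16 .$$

Thus $q(M)\le(64/t)\|M\|_F^2$ on a subspace of codimension at most $t/4$.

Inside that subspace, impose $h_i(M)=0$ for every heavy $i$, and also $\bar x^\top Q(M)\bar x=0$. At least $t/2-1\ge t/4$ dimensions remain. On them $\|h(M)\|^2\le(64/t)\|M\|_F^2$, so (5) gives

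$$\|Q(M)\|_F^2\ge\tfrac12\|M\|_F^2,\qquad\operatorname{tr}\big(Q(M)SQ(M)\big)\le512\,t^{-2}\|M\|_F^2 .$$

The linear map $M\mapsto(-Q(M)\bar x,Q(M))$ is therefore injective there. By (4), its image satisfies $\mathcal I\le CV/(\kappa t^2)$. Lemma B.1 yields

$$\varepsilon\gtrsim\kappa t^2(\sqrt{tL}+L)\asymp\kappa(m^5\sqrt L+m^4L).\qquad\square$$

### B.2 Upper bound in Theorem 4.1

For a symmetric $Q$ and an orthogonal projector $P$, block decomposition gives

$$\|QP\|_F^2\ge\tfrac12\|Q-(I-P)Q(I-P)\|_F^2. \tag{6}$$

For $m\ge1$, let $G\in\mathbb R^{t\times m}$ have rows $\sqrt m\,\mathbf e_i^\top$ for $i\le m$, and $(\mathbf e_i+\mathbf e_j)^\top$ for $i<j\le m$. Let $\mathcal U\subseteq\mathbb R^t$ be its column space, and let $P_1$ project onto the orthogonal complement of $\mathcal U$ in $\mathbb R^t$.

**Lemma B.2 (Stable completion).** *Every symmetric $t\times t$ matrix $A$ with zero diagonal satisfies $\|A\|_F^2\le30m^2\|AP_1\|_F^2$.*

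*Proof.* Write $M=P_{\mathcal U}AP_{\mathcal U}=GKG^\top$ with $K$ symmetric. The diagonal entries of $M$ are $h_i=mK_{ii}$ and $h_{ij}=K_{ii}+K_{jj}+2K_{ij}$. Thus $K_{ij}^2\le\frac34(h_{ij}^2+K_{ii}^2+K_{jj}^2)$, and

$$\|K\|_F^2\le\tfrac32\sum_{i<j}h_{ij}^2+\tfrac32m\sum_iK_{ii}^2\le\tfrac32\|\operatorname{diag}M\|^2 .$$

Since $G^\top G=(2m-2)I+\mathbf 1\mathbf 1^\top\preceq3mI$ and $\operatorname{diag}A=0$,

$$\|M\|_F^2\le14m^2\|\operatorname{diag}M\|^2\le14m^2\|A-M\|_F^2 .$$

The matrices $M$ and $A-M$ are orthogonal, so $\|A\|_F^2\le15m^2\|A-M\|_F^2$. Now apply (6). □

**The design.** Embed $\mathbb R^t$ as the first $t$ coordinates of $\mathbb R^d$, and let $P$ project onto $\mathcal U^\perp\subseteq\mathbb R^d$. In $\mathcal U^\perp$, take a centered regular simplex of radius $\alpha$ with $E=d+1-m$ vertices. Rotate it so that the edges of one face with $t-m+1$ vertices span the range of $P_1$. Spread half the budget evenly over all vertices, and the other half evenly over this face. For $m=0$, take $P=I$ and omit the face and all terms involving $P_1$.

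**Its information.** Every edge has squared length at least $2\alpha^2$. Consider a face with $j$ vertices and centroid $\bar x$, and let $P'$ project onto the span of its edges. Its scatter matrix is half the squared edge length times $P'$. Therefore

$$\sum_{e\in\text{face}}\|b+Qx_e\|^2\ge j\|b+Q\bar x\|^2+\alpha^2\|QP'\|_F^2 .$$

Applying this to the whole simplex and to the chosen face gives

$$\kappa\,\mathcal I(b,Q)\gtrsim\|b\|^2+\frac{\|QP\|_F^2}d+\frac{\|QP_1\|_F^2}{t}. \tag{7}$$

We draw two conclusions. First, on the subspace $P_{\mathcal U}QP_{\mathcal U}=0$, which has codimension at most $t$, (6) and (7) give $\mathcal I\gtrsim V/(\kappa d)$.

Second, let $Q_t$ be the leading $t\times t$ block of $Q$, padded with zeros. The range of $P$ contains the last $d-t$ coordinate vectors, so (6) gives $\|QP\|_F^2\ge\frac12\|Q-Q_t\|_F^2$. Lemma B.2 gives $\|QP_1\|_F^2\ge\|Q_tP_1\|_F^2\ge\|Q_t\|_F^2/(30m^2)$. Hence $\mathcal I\gtrsim V/(\kappa(d+m^4))$ on the whole space.

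The weighted least-squares estimator is Gaussian and unbiased, with covariance $\Sigma=\mathcal I^{-1}$. By the min–max principle, all eigenvalues of $\Sigma$ are at most $C\kappa(d+m^4)$, and at most $t$ of them exceed $C\kappa d$. There are at most $d^2$ eigenvalues, and $m^2\le2d$. Thus

$$\|\Sigma\|\lesssim\kappa(d+m^4),\qquad\|\Sigma\|_F\lesssim\kappa(d^2+m^5),\qquad\operatorname{tr}\Sigma\lesssim\kappa d^3 .$$

Lemma A.1 gives the certificate. The learning risk equals $\operatorname{tr}\Sigma$, because the multiaffine monomials are orthonormal on the uniform cube. □

## C PROOFS FOR RANDOMIZED DESIGNS

The lower bounds here use the lower bound of Theorem 6.1, which is proved independently in Appendix D.1.

### C.1 Proof of Theorem 5.1

By Theorem 6.1, it suffices to prove the upper bound for one random environment.

A Gaussian variable $W$ with arbitrary mean and $\mathbb EW^2=1$ satisfies

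$$\Pr(|W|<s)\le2s\qquad(0<s\le\tfrac12). \tag{8}$$

Indeed, if its standard deviation is at least $1/2$, its density is below $1$. Otherwise its mean is at distance more than $1/3$ from $[-\frac12,\frac12]$. Its density on that interval is then at most $3\sup_zz\varphi(z)<1$, where $\varphi$ is the standard normal density. The degenerate case is immediate.

Put $a=\alpha\sqrt{\delta/(4d)}$ and draw $g\sim N(0,I_d)$. Spend the whole budget at $x=ag$ if $\|ag\|\le\alpha$, and at $0$ otherwise. By Markov's inequality, the second case has probability at most $\delta/4$.

The coordinates $W_i$ of $b+aQg$ are Gaussian, and

$$\sum_i\mathbb EW_i^2=\|b\|^2+a^2\|Q\|_F^2\ge a^2V .$$

Take $s=\delta/16$. By (8) and Markov's inequality, the indices with $W_i^2<s^2\mathbb EW_i^2$ carry at most half of this sum, except with probability $4s=\delta/4$. With probability at least $1-\delta/2$, we therefore have

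$$\|b+Qx\|^2\ge s^2a^2V/2\ge c\delta^3\alpha^2V/d .$$

Apply Lemma A.1 to the gradient release, conditionally on $x$, with $\Sigma=\sigma^2I/N$. This certifies tolerance $C\delta^{-3}\kappa d(\sqrt{dL}+L)$. □

### C.2 Upper bound in Theorem 5.2

Let $\rho$ be the least power of two with $\rho^2\ge C_1L$, for a large constant $C_1$. If $\rho>d$, then $L\gtrsim d^2$, and Theorem 4.1 with $m=0$ gives tolerance $O(\kappa dL)$ from $d+1\le CL$ environments. Assume from now on that $\rho\le d$. By Lemma A.2(b), it suffices to give a test with $O(\rho^2)$ nonadaptive probes and cost $O(d^{3/2}\rho^{3/2})$.

Let $\|Y\|_{(r)}^2$ be the sum of the $r$ largest squared singular values of $Y$. Then $\|Y\|_{(r)}$ is the maximum of $\|YO\|_F$ over matrices $O$ with $r$ orthonormal columns. It is a norm, is invariant under transposition, and is at most $\min\{\|Y\|_F,\sqrt r\|Y\|\}$.

**The test.** The scales are the powers of two $r$ in $[1\vee\rho^2/d,\ \rho]$. Call the smallest one $r_0$. For a large constant $C_2$, put

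$$k_r=\rho^2/r,\qquad w_r=\tfrac17(r/\rho)^{1/4},\qquad\Lambda=C_2d^{1/2}\rho^{3/2}.$$

Note that $k_r\ge r$ and $\sum_rw_r\le1$. At each scale, draw a $d\times k_r$ sign matrix $\Xi_r$ and observe

$$Y_r=\sqrt{\Lambda w_r/k_r}\;Q\Xi_r+Z_r ,$$

where $Z_r$ is standard Gaussian. If $r_0>1$, also observe $Y_0=\sqrt\Lambda\,Q+Z_0$ using $d$ coordinate probes. In that case $d<\rho^2$ and $r_0d<2\rho^2$. Altogether there are at most $3\rho^2$ probes, of total cost at most $2d\Lambda$.

Accept if $\|Y_r\|_{(r)}\le\sqrt{rd}+2\rho$ at every scale and, when $Y_0$ is present, $\|Y_0\|_{(r_0)}\le4\rho$.

**Power.** By (T3),

$$\mathbb E\|Z_r\|_{(r)}\le\sqrt r(\sqrt d+\sqrt{k_r})=\sqrt{rd}+\rho,\qquad\mathbb E\|Z_0\|_{(r_0)}\le2\sqrt{r_0d}\le3\rho .$$

There are at most $2\rho$ comparisons. Under $Q=0$, each fails with probability at most $e^{-\rho^2/2}$. For large $C_1$ the total is at most $\delta/2$.

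**Safety.** Let $W=\sum_i\mu_i\ge1$. Partition the indices into $\{i<r_0\}$, the blocks $\{r\le i<2r\}$, and $\{i\ge2\rho\}$. At least one of the following holds:

1. $\sum_{i<r_0}\mu_i\ge W/4$;
2. $r\mu_r\ge w_rW/4$ at some scale $r$;
3. $\sum_{i\ge2\rho}\mu_i\ge W/2$.

In case 1, $Y_0$ is present. Since $\Lambda\ge C_2\rho^2$, we have $\|Y_0\|_{(r_0)}\ge\sqrt\Lambda/2-4\rho>4\rho$, except with probability $e^{-\rho^2/2}$.

In cases 2 and 3, we claim that a scale $r$ depending only on $Q$ satisfies

$$\Pr\big\{\|Q\Xi_r\|_{(r)}^2\ge k_rw_r/8\big\}\ge1-2e^{-c\rho^2}. \tag{9}$$

In case 2, let $P$ project onto the top $r$ eigenvectors of $Q^2$. Then $\|Q\Xi_r\|_{(r)}^2\ge\|PQ\Xi_r\|_F^2\ge\mu_r\|P\Xi_r\|_F^2$, and (T2) with $A=P$ gives (9).

In case 3, take $r=\rho=k_r$, so that $\|Q\Xi_r\|_{(r)}=\|Q\Xi_r\|_F$. Let $A\preceq Q^2$ be the spectral part of $Q^2$ with indices $i\ge2\rho$. Then $\operatorname{tr}A\ge W/2$ and $\|A\|\le W/(2\rho)$, and (T2) again gives (9).

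Condition on $\Xi_r$ in the event of (9), and let $O$ contain the top $r$ right singular vectors of $Q\Xi_r$. Then $Y_rO$ is Gaussian in dimension $rd$ with identity covariance. Its mean has squared norm at least $\Lambda w_r^2/8=C_2\rho\sqrt{rd}/392$. Use (3) with $u=\rho^2$, and recall that $\rho\le\sqrt{rd}$. Except with probability $2e^{-\rho^2}$,

$$\|Y_r\|_{(r)}^2\ge rd+(C_2/784-6)\rho\sqrt{rd}.$$

The squared threshold is at most $rd+8\rho\sqrt{rd}$, so the test rejects when $C_2$ is large. In every case, the acceptance probability is at most $\delta$ when $C_1$ is large. □

### C.3 Lower bound in Theorem 5.2

The first step shows that a random rank-$r$ factor is nearly orthogonal to the heavily probed directions with probability $e^{-O(r^2)}$, whatever the allocation.

**Lemma C.1 (Avoiding a design).** *Let $1\le r\le n/100$, and let $S\succeq0$ be $n\times n$ with $\operatorname{tr}S\le1$. Define*

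$$\mathcal G(S)=\big\{A\in\mathbb R^{n\times r}:\ \|S^{1/2}A\|\le10,\ \ \tfrac13\sqrt n\le s_{\min}(A)\le s_{\max}(A)\le2\sqrt n\big\}.$$

*A standard Gaussian matrix $G$ lies in $\mathcal G(S)$ with probability at least $e^{-2r^2}$.*

*Proof.* By rotation invariance, take $S=\operatorname{Diag}(s_i)$. Put $\Delta=\operatorname{Diag}\big((1+rs_i)^{-1/2}\big)$. We first show that $\Delta G\in\mathcal G(S)$ with probability at least $1/2$.

We have $\|S^{1/2}\Delta\|_F\le1$ and $\|S^{1/2}\Delta\|\le r^{-1/2}$. By (T3) and Markov's inequality, $\|S^{1/2}\Delta G\|>10$ has probability at most $1/5$.

All diagonal entries of $\Delta$ are at most $1$, and at least $n-r$ of them are at least $2^{-1/2}$. Apply (T3) with $u=\sqrt n/5\ge2$, both to $G$ and to $n-r$ such rows. Except with probability $2e^{-2}$,

$$s_{\max}(\Delta G)\le2\sqrt n,\qquad s_{\min}(\Delta G)\ge2^{-1/2}\big(\sqrt{n-r}-\sqrt r-u\big)\ge\tfrac13\sqrt n .$$

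The failure probabilities sum to less than $1/2$.

The density of $\Delta G$ relative to the law of $G$ is at most $\prod_i(1+rs_i)^{r/2}\le e^{r^2/2}$. Hence $\Pr\{G\in\mathcal G(S)\}\ge\frac12e^{-r^2/2}\ge e^{-2r^2}$. □

Put $n=\lfloor d/2\rfloor$ and $r=\lfloor\sqrt{L/32}\rfloor$. Theorem 6.1 supplies the term $dL$. It also supplies the term $d^{3/2}L^{3/4}$ if $r=0$ or $r>n/100$, since then $L\lesssim1$ or $L\gtrsim d^2$. So assume $1\le r\le n/100$. We may also assume that the certified tolerance satisfies $1296\,\varepsilon\le R^2$, since otherwise $\varepsilon\gtrsim R^2$.

By Lemma A.2(a), work with nonadaptive probes of cost $B=2/\kappa$. Let $\omega$ be the seed, including any randomness of the decision rule. The matrix $S=B^{-1}\sum_jv_jv_j^\top$ depends only on $\omega$ and has trace at most $1$. Let $S_1,S_2$ be its first two diagonal $n\times n$ blocks.

**The prior.** Let $A=(A_1,A_2)$ be a pair of independent $n\times r$ standard Gaussian matrices, with law $\pi$, independent of $\omega$. Set

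$$Q=\theta\begin{pmatrix}0&A_1A_2^\top\\A_2A_1^\top&0\end{pmatrix},\qquad\theta^2=\frac{81\varepsilon}{rn^2},$$

padded with zeros if $d$ is odd. Put $\mathcal G_\omega=\mathcal G(S_1)\times\mathcal G(S_2)$. Lemma C.1 gives $\pi(\mathcal G_\omega)\ge e^{-4r^2}\ge e^{-L/8}$ for every $\omega$. On $\mathcal G_\omega$,

$$V=\theta^2\|A_1A_2^\top\|_F^2\in[\varepsilon,1296\,\varepsilon]\subseteq[\varepsilon,R^2].$$

**A certificate forces a large second moment.** Let $\ell_Q$ be the likelihood ratio against $P_0$, and put $\bar\ell=\int_{\mathcal G_\omega}\ell_Q\,d\pi$. By Fubini's theorem and safety,

$$\begin{aligned}\mathbb E_0[\bar\ell\,\mathbf 1\{\text{reject}\}]&=\int P_Q(A\in\mathcal G_\omega,\ \text{reject})\,d\pi(A)\\&\ge e^{-L/8}-\int_{\varepsilon\le V\le R^2}P_Q(\text{accept})\,d\pi\ \ge\ e^{-L/8}-\delta .\end{aligned}$$

The null rejection probability is at most $\delta$, and $L\ge32$. Cauchy–Schwarz therefore gives

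$$\mathbb E_0\bar\ell^{\,2}\ge\tfrac14e^{3L/4}\ge e^{L/2}. \tag{10}$$

**Bounding the second moment.** Fix $\omega$ and take independent prior draws $A,A'$. The product $QQ'$ is block diagonal, so

$$\mathbb E_0[\ell_Q\ell_{Q'}\mid\omega]=\exp\{B\operatorname{tr}(SQQ')\}=e^{X_1+X_2}.$$

Here $X_1=\theta^2B\operatorname{tr}(KA_2^\top A_2')$ with $K=A_1'^\top S_1A_1$, and $X_2$ is obtained by exchanging the indices $1$ and $2$.

If $A_1,A_1'\in\mathcal G(S_1)$, then $\|K\|\le100$. Put $z=4\cdot10^4\,\theta^4B^2$, and suppose $z\le1/2$. Integrating over the $n$ independent pairs of rows of $A_2,A_2'$, without restriction, gives

$$\mathbb E[e^{2X_1}\mid A_1,A_1']=\det(I_r-4\theta^4B^2K^\top K)^{-n/2}\le(1-z)^{-nr/2}\le e^{nrz}.$$

The same bound holds for $X_2$ when $A_2,A_2'\in\mathcal G(S_2)$. By Cauchy–Schwarz,

$$\mathbb E_0[\bar\ell^{\,2}\mid\omega]\le\prod_{i=1}^2\Big(\mathbb E\big[\mathbf 1\{A_i,A_i'\in\mathcal G(S_i)\}\,e^{2X_i}\big]\Big)^{1/2}\le e^{nrz}.$$

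Comparison with (10) shows that either $z>1/2$ or $z\ge L/(2nr)$. Since $L<128r^2\le1.28\,nr$, both cases imply $z\ge L/(3nr)$. Substituting the definitions of $z$ and $\theta$ yields

$$\varepsilon B\gtrsim n^{3/2}\sqrt{rL}\asymp d^{3/2}L^{3/4}.\qquad\square$$

## D PROOFS FOR ADAPTIVE DESIGNS

### D.1 Lower bound in Theorem 6.1

Assume $4\varepsilon\le R^2$, since otherwise there is nothing to prove. By Lemma A.2(a), consider adaptive probes $v_j$ with responses $y_j$ and cost $B=2/\kappa$. Pad with zero probes so that their number is deterministic.

Suppose the rule accepts with probability at most $\delta'=33\delta/32$ under a law $P$. Data processing then gives

$$\mathrm{KL}(P_0\|P)\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge L/5, \tag{11}$$

because $1-2\delta'\ge0.48$ and $(1-\delta')/\delta'\ge\delta^{-1/2}$.

**The term $dL$.** Each $Q=\sqrt{2\varepsilon}\,F_{ik}$ has $V=\varepsilon$. By the chain rule, $\mathrm{KL}(P_0\|P_Q)=\varepsilon\,\mathbb E_0\sum_j\|F_{ik}v_j\|^2$. By (2), the average over $i<k$ is at most $\varepsilon B/d$. So (11) gives $\varepsilon\gtrsim\kappa dL$. This also gives the other term if $L>p/64$, so assume $L\le p/64$.

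**The term $d^{3/2}L^{1/2}$.** Give $Q$ independent $N(0,\tau^2)$ coordinates in the basis $(F_{ik})$, with $\tau^2=4\varepsilon/p$. By (T1) with $u=p/16$, we have $V\in[\varepsilon,4\varepsilon]$ except with probability $2e^{-p/16}\le2\delta^4\le\delta/32$. Hence (11) applies to the mixture law $\bar P$.

Define a random matrix $H\in\mathbb S_0$ and a random positive semidefinite operator $\mathcal F$ on $\mathbb S_0$ by

$$\langle H,M\rangle=\sum_jy_j^\top Mv_j,\qquad\langle M,\mathcal FM\rangle=\sum_j\|Mv_j\|^2\qquad(M\in\mathbb S_0).$$

On every transcript, the likelihood ratio is $\ell_Q=\exp\{\langle H,Q\rangle-\frac12\langle Q,\mathcal FQ\rangle\}$. Gaussian integration gives the mixture ratio $\bar\ell$ exactly. Using $\log(1+x)\le x$ and $(1+x)^{-1}\ge1-x$,

$$\begin{aligned}-2\log\bar\ell&=\log\det(I+\tau^2\mathcal F)-\tau^2\langle H,(I+\tau^2\mathcal F)^{-1}H\rangle\\&\le\tau^2\big(\operatorname{tr}\mathcal F-\|H\|_F^2\big)+\tau^4\langle H,\mathcal FH\rangle .\end{aligned}$$

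Under $P_0$, each $\langle H,M\rangle$ is a sum of martingale differences, so $\mathbb E_0\langle H,M\rangle^2=\mathbb E_0\langle M,\mathcal FM\rangle$. Summing over a basis shows that the term of order $\tau^2$ has mean zero. Also $\langle H,\mathcal FH\rangle=\sum_j\|Hv_j\|^2\le B\|H\|^2$. Therefore

$$\mathrm{KL}(P_0\|\bar P)\le\tfrac12\tau^4B\,\mathbb E_0\|H\|^2. \tag{12}$$

For a unit vector $w$, we have $w^\top Hw=\langle H,M\rangle$, where $M$ is the off-diagonal part of $ww^\top$ and $\|M\|\le\|M\|_F\le1$. The increments of this sum are conditionally centered Gaussian, with total conditional variance at most $B$ on every path. The exponential martingale gives $\mathbb E_0e^{sw^\top Hw}\le e^{s^2B/2}$ for all real $s$.

Take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|H\|$ is at most twice the maximum of $|w^\top Hw|$ over the net, so

$$P_0(\|H\|>2a)\le2\cdot9^de^{-a^2/(2B)} .$$

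Integrating gives $\mathbb E_0\|H\|^2\lesssim dB$. By (11) and (12),

$$L\lesssim\tau^4dB^2\asymp\varepsilon^2B^2/d^3,$$

that is, $\varepsilon\gtrsim\kappa d^{3/2}\sqrt L$. □

### D.2 Upper bound in Theorem 6.1

We check the hypotheses of Lemma A.2(b) for Algorithm 1.

**Cost.** The stopping condition is checked before each probe. Scale $r$ therefore costs at most $5\eta_r^2D_r\lesssim Jd(L+r\log d)$ on every path. We have $\sum_rr\le2h\lesssim L$ and $J\lesssim\log d$, so step 2 costs $O(dL\log^2d)$. Step 3 costs $C_2d(\sqrt{dL}+L)$. Since $J\le h$, the number of probes is at most $1+\sum_rT_r\lesssim L\log d$.

**Power.** If $Q=0$, the vectors $y_j$ are independent standard Gaussians. By (T1) with $u=D_r$, scale $r$ rejects with probability at most $e^{-D_r}$. Since $r\le d$, we have $D_r\ge C_1(L+d\log d)$, so these probabilities sum to at most $\delta/4$. Step 3 rejects with probability at most $\delta/8$.

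**Safety.** Let $\|Q\|_F\ge1$. There are two cases.

First suppose $\mu_r\ge1/(2Jr)$ at some scale. Couple that scale with the unstopped recursion $y_{j+1}=\eta_rQy_j+z_{j+1}$. The algorithm can accept only if this recursion satisfies $\|y_{T_r}\|^2\le5D_r$.

Because $Q$ is symmetric, the recursion decouples in an orthonormal eigenbasis. At least $r$ of its multipliers have magnitude at least $3$. The corresponding coordinates of $y_{T_r}$ are independent centered Gaussians with standard deviation at least $3^{T_r}$. For large $C_1$ we have $5D_r=5d(T_r+1)\le e^{T_r}$. Hence

$$\Pr(\text{accept})\le\big(\sqrt{5D_r}\;3^{-T_r}\big)^r\le e^{-rT_r/2}\le e^{-C_1L/2}\le\delta .$$

Now suppose $r\mu_r<1/(2J)$ at every scale. Then

$$\sum_{i\le h\wedge d}\mu_i\le\sum_rr\mu_r<\tfrac12 .$$

This forces $h<d$ and $\mu_h<1/(2h)$. The spectral part $A$ of $Q^2$ with indices $i>h$ thus has $\operatorname{tr}A>1/2$ and $\operatorname{tr}A/\|A\|\ge h$. By (T2), $\|Q\xi\|^2\ge1/4$ except with probability $2e^{-ch}\le\delta/2$. On that event, the response in step 3 has a mean of squared norm at least $C_2(\sqrt{dL}+L)/4$. By Lemma A.1, it passes with probability at most $\delta/8$.

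In both cases the acceptance probability is at most $\delta$. Lemma A.2(b) now gives tolerance $O\big(\kappa(d^{3/2}L^{1/2}+dL\log^2d)\big)$ with $O(L\log d)$ environments. □
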